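# Exponential Collapse of the Incremental Secant Margin in Loops of Identical Nonlinear Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative feedback around $n\ge3$ identical linear lags of unit static gain is stable up to the secant gain $\sec^n(\pi/n)\approx1+\pi^2/(2n)$. We show that if the lags share any nonlinear $C^1$ characteristic with slope in $[1,\kappa]$, then for large $n$ incremental $L_2$ stability is lost at a gain exponentially close to $1$. For the worst case over $n$ possibly different characteristics, we determine the exact exponent. We also compute the closed Scaled Relative Graph of a nonlinear lag, and give worst-case counterexamples to the secant bound for every $n\ge3$ and $\kappa>1$.

## I. Introduction

The secant condition is the classical improvement on the small gain theorem for cyclic feedback systems. It states that a loop of $n$ first order stages tolerates any gain below $\sec^n(\pi/n)$. It was found for linearized biochemical pathways [2], [3], and extended to nonlinear models through passivity [4], [5]. Its incremental form is used to prove synchronization [6]. Recent extensions treat other classes of linear blocks [8], [9] and cactus networks [10].

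Chaffey, Forni and Sepulchre [1] derive the incremental secant condition from the Scaled Relative Graph (SRG) of Ryu, Hannah and Yin [7]. Their result [1, Cor. 3] requires each stage to be output-strict incrementally passive. As a source of such stages, [1, Rem. 1] proposes the nonlinear lag $\dot y=f(u-y)$. The stage used in biochemical models is the related lag $\dot x=u-f(x)$, $y=f(x)$, which is output-strict passive about every equilibrium.

This paper determines how far the incremental secant condition extends to these two stages, for $C^1$ characteristics with slope in $[1,\kappa]$. Neither stage is incrementally passive unless $f$ is linear (Proposition 1), which corrects [1, Rem. 1]. This alone would leave room for another proof of the secant bound, or of a slightly smaller one. Our main result (Theorem 1) excludes both: for every fixed nonlinear $f$ in the class, the critical gain of a long loop of identical lags exceeds $1$ by an amount exponentially small in $n$. Theorem 2 gives the exact exponent for the worst case over the class, where the stages may differ. These bounds concern the systems themselves, so they limit every method of incremental analysis.

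Two examples follow. The first treats the worst case at every length $n\ge3$, using an explicit oscillation for which a Jacobi elliptic function replaces the secant. The second concerns a pathway whose characteristic has nonzero curvature at some point. Although it is globally stable for every constant input, a periodic input of amplitude $O(\log n/n)$ gives it an unstable periodic response.

Several qualitative phenomena behind these results are known. An integrator in series with a monotone nonlinearity need not be incrementally passive [11], [12]. A stable Lur'e system may have several responses to one periodic input [13], [14]. In stochastic models, a rotating barrier can make a clock on a ring very precise [15], and time-varying transition probabilities can make a Markov chain forget its initial state exponentially slowly [16]. Our instability mechanism is of the latter kind. Here, however, the barrier must be generated by a single input through a prescribed nonlinearity. To our knowledge, the exponential collapse of the secant margin and its exponent are new.

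Section II introduces the systems and their linearizations, and Section III computes the SRG of one lag. Section IV develops a stability test and an instability test, which give the main theorems in Section V. The examples are in Sections VI and VII, and Section VIII concludes.

## II. Background and preliminaries

### A. Operators and scaled relative graphs

Signals are real, and $L_2=L_2[0,\infty)$. An operator has *finite incremental gain* if it maps $L_2$ to $L_2$ and, for some $M$, satisfies $\|\Delta y\|\le M\|\Delta u\|$. Here $\Delta u$ is the difference of any two inputs and $\Delta y$ is the difference of their outputs. Otherwise its incremental gain is *infinite*.

The SRG of an operator consists of the complex numbers $z$ with

$$|z|=\frac{\|\Delta y\|}{\|\Delta u\|},\qquad \operatorname{Re}z=\frac{\langle\Delta u,\Delta y\rangle}{\|\Delta u\|^2}$$

for some pair of distinct inputs. The SRG of an incrementally passive operator lies in the closed right half plane.

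### B. Nonlinear lags in cyclic feedback

For $\kappa>1$, let

$$\mathcal F_\kappa=\{f\in C^1(\mathbb R): f(0)=0,\ 1\le f'\le\kappa\}.$$

The lower slope bound is normalized by the choice of time unit. A *lag* with characteristic $f\in\mathcal F_\kappa$ is one of the following systems, started at rest:

$$\text{(R)}\quad \dot y=f(u-y),\qquad\qquad \text{(C)}\quad \dot x=u-f(x),\quad y=f(x).$$

These are RC circuits with a nonlinear resistor and a nonlinear capacitor, respectively. Results hold for either type unless a type is specified.

A *cascade* consists of $n\ge3$ lags of one type, in which lag $i$ has characteristic $f_i$, input $y_{i-1}$ and output $y_i$. The *loop* with gain $\gamma>0$ is the map $u\mapsto y_n$ obtained by setting $y_0=u-\gamma y_n$.

**Definition 1.** The *critical gain* $\gamma_n(f)$ is the infimum of the $\gamma$ for which the loop with $f_1=\dots=f_n=f$ has infinite incremental gain. The *worst-case critical gain* $\Gamma_n(\kappa)$ is the infimum of the $\gamma$ for which some choice of $f_1,\dots,f_n\in\mathcal F_\kappa$ gives infinite incremental gain.

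Clearly $\Gamma_n(\kappa)\le\gamma_n(f)$. If $f(x)=kx$, the closed loop poles solve $(1+s/k)^n=-\gamma$, so $\gamma_n(f)=\sec^n(\pi/n)$.

### C. Linearization

For type R, write $x_i=y_{i-1}-y_i$. Along a trajectory, define the *rates* $k_i(t)=f_i'(x_i(t))$. The linearized stages are

$$\text{(R)}\quad \delta\dot y_i=k_i(\delta y_{i-1}-\delta y_i),\qquad\qquad \text{(C)}\quad \delta\dot x_i=\delta y_{i-1}-\delta y_i,\quad \delta y_i=k_i\,\delta x_i. \tag{1}$$

The difference of two trajectories also satisfies (1), with difference quotients as rates. The open cascade (1) is triangular, so it is exponentially stable, uniformly over measurable rates in $[1,\kappa]$.

Close the loop by $\delta y_0=-\gamma\,\delta y_n$ and put $z=\delta x$. Both types give

$$\dot z_1=-\gamma k_nz_n-k_1z_1,\qquad \dot z_i=k_{i-1}z_{i-1}-k_iz_i\quad(2\le i\le n). \tag{2}$$

For type R this change of state is invertible, since $\sum_i z_i=-(1+\gamma)\delta y_n$.

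We call rates $k_i:[0,\infty)\to[1,\kappa]$ *attainable* by a cascade if there are a locally bounded input $y_0$ and times $t_N\ge0$ such that $f_i'(x_i(t_N+t))\to k_i(t)$ as $N\to\infty$, uniformly on bounded intervals. A type R cascade driven by $\int_0^t y_0$ has the same trajectory $x$ as the type C cascade driven by $y_0$. It therefore suffices to establish attainability for type C.

**Lemma 1.**

1. If (2) is exponentially stable, uniformly over measurable rates in $[1,\kappa]$, then every loop with gain $\gamma$ and characteristics in $\mathcal F_\kappa$ has finite incremental gain.
2. If, for some attainable rates, (2) has a solution which does not tend to zero, then the loop has infinite incremental gain.
3. Any continuous rates in $[1,\kappa]$ are attainable for some $f_1,\dots,f_n\in\mathcal F_\kappa$.

*Proof.* Part 1 follows by applying variation of constants to the difference of two trajectories.

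For part 2, suppose the incremental gain is $M<\infty$. By causality, the gain bound holds on each interval $[0,\tau]$. Every cascade input $y_0$ defines a trajectory of the loop, with $u=y_0+\gamma y_n$. Perturb the attaining input by $\epsilon\,\delta y_0(t-t_N)$ for $t\ge t_N$, where $\delta y_0$ is locally bounded. Letting $\epsilon\to0$ and then $N\to\infty$ gives

$$\|\delta y_n\|_{[0,\tau]}\le M\|\delta y_0+\gamma\,\delta y_n\|_{[0,\tau]} \tag{3}$$

for the cascade (1), started at rest with the attained rates.

Let $w$ be the output of the nondecaying closed loop solution. Then $w\notin L_2$, since an $L_2$ input to the stable open cascade would drive its state to zero. Let $r\in L_2$ be the free response of the open cascade from the same initial state. From rest, the input $\delta y_0=-\gamma w$ produces $\delta y_n=w-r$. The right hand side of (3) is then at most $M\gamma\|r\|$, while the left hand side is unbounded in $\tau$. This is a contradiction.

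For part 3, solve $\dot q_1=1-k_1q_1$ and $\dot q_i=k_{i-1}q_{i-1}-k_iq_i$ from rest. Each $q_i$ is positive for $t>0$ and bounded away from zero for $t\ge1$. Hence $x_i(t)=\int_0^tq_i$ is a homeomorphism of $[0,\infty)$. Define an odd $f_i\in\mathcal F_\kappa$ by $f_i'(x_i(t))=k_i(t)$, so that $f_i(x_i(t))=\int_0^tk_iq_i$. Integrating the equations for $q$ shows that $x$ is the response of the type C cascade to $y_0(t)=t$. Take $t_N=0$. ∎

## III. The scaled relative graph of a nonlinear lag

The closed SRG of a linear lag is the circle with diameter $[0,1]$. In this section, we show that nonlinearity splits this circle in two, and that the SRG fills the crescents in between.

**Proposition 1.** Let $f\in\mathcal F_\kappa$, $\mu=\inf f'$, $\lambda=\sup f'$ and $\rho=(\lambda-\mu)/(\lambda+\mu)$. The closure of the SRG of the lag is

$$\{0\}\cup\Big\{\frac1{1+w}: w\in\mathbb C,\ |\operatorname{Re}w|\le\rho|w|\Big\}. \tag{4}$$

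In particular, the lag is incrementally passive only if $f$ is linear.

The region (4) is bounded by the two circles through $0$ and $1$ with centres $(1\pm j\tan\alpha)/2$, where $\sin\alpha=\rho$.

*Proof.* Put $e=\Delta u-\Delta y$. For type R, $\Delta\dot y=ke$ with $k(t)\in[\mu,\lambda]$, so $\langle ke,\Delta y\rangle=0$. For type C, $e=\Delta\dot x$ and $\Delta y=k\Delta x$, so $\langle e/k,\Delta y\rangle=0$. Each of $k$ and $1/k$ has a constant multiple with values in $[1-\rho,1+\rho]$. Therefore

$$|\langle e,\Delta y\rangle|\le\rho\|e\|\|\Delta y\|.$$

The same equations show that $\Delta y\ne0$ if $\Delta u\ne0$. The SRG points of the pair are $1/(1+w)$, where $|w|=\|e\|/\|\Delta y\|$ and $\operatorname{Re}w=\langle e,\Delta y\rangle/\|\Delta y\|^2$. This proves one inclusion.

For the converse, the input can make the argument of $f$ follow any smooth path starting at zero. Any step function $k$ on a bounded interval, with values in the range of $f'$, is thus a bounded almost everywhere limit of rates. Let $\eta$ be Lipschitz and compactly supported, with $\eta(0)=0$. By (1), the pair $(\Delta y,e)=(\eta,\dot\eta/k)$ for type R, or $(k\eta,\dot\eta)$ for type C, is an $L_2$ limit of rescaled increments.

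Fix $r>0$ and two slopes $k_1,k_2$ of $f$. Let $\eta$ rise from $1$ to $2$ with $k=k_1$ and $\dot\eta=rk\eta$, then fall back to $1$ with $k=k_2$ and $\dot\eta=-rk\eta$. Repeat this cycle $N$ times, with a fixed ramp at each end. During the cycles, $e=\pm r\Delta y$. As $N\to\infty$, integration gives

$$|w|\to r,\qquad \frac{\operatorname{Re}w}{|w|}\to\pm\frac{k_2-k_1}{k_1+k_2},$$

with the upper sign for type R. These limits give a dense subset of (4).

Finally, if $\rho>0$, then (4) meets the open left half plane, because $\operatorname{Re}w$ can be less than $-1$. ∎

**Remark 1.** The argument of [1, Rem. 1] needs the series connection of $f$ and an integrator to be incrementally passive, which fails for nonlinear $f$. The cascade theorem and secant corollary of [1] assume incremental passivity of the stages, and are unaffected.

## IV. Increments and counting processes

System (2) describes a particle moving around a ring, carrying a weight which is multiplied by $-\gamma$ on each lap. For $\gamma>1$, stability depends on cancellation between particles which have completed different numbers of laps. We bound this cancellation from both sides.

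Extend the rates to $i\in\mathbb Z$ by $k_{i+n}=k_i$. Let $X_t$ be the Markov process on $\mathbb Z$ which jumps from $i$ to $i+1$ at rate $k_i(t)$. Its distribution satisfies

$$\dot p_i=k_{i-1}p_{i-1}-k_ip_i. \tag{5}$$

The number of jumps in a time $\tau$ lies stochastically between Poisson variables of means $\tau$ and $\kappa\tau$, which we denote by $N_\tau$ and $N_{\kappa\tau}$. If $X_{t_0}=i_0\in\{1,\dots,n\}$, termwise differentiation shows that

$$z_i(t)=\sum_{m\ge0}(-\gamma)^mp_{i+mn}(t) \tag{6}$$

solves (2), starting from the $i_0$-th unit vector.

### A. A stability test

Some cancellation must occur if the particle cannot be confined to $n$ consecutive sites.

**Lemma 2.** Let $\tau>0$, $b\ge0$ and

$$\epsilon=\min\{\mathbb P(N_\tau\ge b+n),\ \mathbb P(N_{\kappa\tau}\le b)\}.$$

If $\gamma\le1+\epsilon/(4\kappa\tau)$, then (2) is exponentially stable, uniformly over measurable rates in $[1,\kappa]$. In particular, this holds for all $\gamma\le1$.

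*Proof.* Start the process at $X_{t_0}=i_0$. We first verify a case of the total positivity property of Karlin and McGregor [17]. For $l\le m$, put $D_{l,m}=p_{l+n}p_m-p_{m+n}p_l$. Both $(p_l)$ and $(p_{l+n})$ solve (5), so for $l<m$,

$$\dot D_{l,m}=k_{l-1}D_{l-1,m}+k_{m-1}D_{l,m-1}-(k_l+k_m)D_{l,m}.$$

These minors are initially nonnegative, and vanish identically if $l=m$ or $l<i_0-n$. Induction on $l+m$ gives $D_{l,m}\ge0$. At time $t_0+\tau$, we have $p_l>0$ for $l\ge i_0$, so $p_{l+n}/p_l$ is nonincreasing on this range.

Let $g=\gamma^{1/n}$ and $\beta_l=g^{l-i_0}p_l(t_0+\tau)$. This sequence is summable. By the monotone ratio property, there is an $l_0$ such that $\beta_{l+n}\ge\beta_l$ for $l<l_0$, and $\beta_{l+n}\le\beta_l$ for $l\ge l_0$. On each residue class modulo $n$, the sequence is therefore unimodal, with a peak in $W=\{l_0,\dots,l_0+n-1\}$.

The alternating sum of a summable nonnegative unimodal sequence is bounded in modulus by its peak. Indeed, up to sign it is the peak minus two alternating tails, each of which lies between zero and the peak. Hence (6) gives

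$$\sum_{i=1}^ng^{i-i_0}|z_i(t_0+\tau)|\le\sum_{l\in W}\beta_l. \tag{7}$$

The set $W$ is disjoint from at least one of $(-\infty,i_0+b]$ and $[i_0+b+n,\infty)$. Thus $\mathbb P(X_{t_0+\tau}\notin W)\ge\epsilon$. If $\gamma\le1$, the right hand side of (7) is at most $1-\epsilon$. If $\gamma>1$, it is at most

$$\mathbb E\,g^{N_{\kappa\tau}}-\epsilon=e^{\kappa\tau(g-1)}-\epsilon\le1-\epsilon/2, \tag{8}$$

since $\kappa\tau(g-1)\le\epsilon/4$. This holds for every $i_0$, so each interval of length $\tau$ contracts the norm $\sum_i g^i|z_i|$ by the factor $1-\epsilon/2$. ∎

Estimate (8) uses only $\kappa\tau(g-1)\le\epsilon/4$, and $g-1\le(\gamma-1)/n$. The same proof therefore gives uniform exponential stability under the weaker condition

$$\gamma\le1+\frac{n\epsilon}{4\kappa\tau}. \tag{9}$$

### B. An instability test

Conversely, suppose the rates are high behind a point moving at speed $v$, and low ahead of it. The particle is then trapped near that point, and rarely gains or loses a lap.

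**Lemma 3.** Let the rates lie in $[1,\kappa]$ and have period $T=n/v$. Let $a_1<a_2\le0\le b_1<b_2$, with $b_2-a_1\le n-1$. Suppose that $\theta,\varphi>0$ satisfy

$$\begin{aligned}k_i(t)(1-e^{-\varphi})&\ge v\varphi&&\text{if } i-vt\in[a_1,a_2]+n\mathbb Z,\\ k_i(t)(e^\theta-1)&\le v\theta&&\text{if } i-vt\in[b_1,b_2]+n\mathbb Z.\end{aligned} \tag{10}$$

Put $D=\min\{\varphi(a_2-a_1),\theta(b_2-b_1)\}$. If

$$72\,\kappa e^\theta n^2\log(4n)\,e^{-D}\le\log\gamma\le\log2, \tag{11}$$

then (2) has a Floquet multiplier of modulus greater than $1$.

The proof is given in the Appendix.

## V. Feedback analysis of long loops

### A. A fixed nonlinearity

We now show that every nonlinear characteristic can generate the trap of Lemma 3. It suffices to drive the cascade with a small square wave whose period matches the transit time.

**Theorem 1.** Let $f\in\mathcal F_\kappa$ be nonlinear. There are $c_f>0$ and $n_0$ such that the loop of $n$ identical lags with characteristic $f$ has infinite incremental gain whenever

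$$n\ge n_0\qquad\text{and}\qquad\gamma\ge1+e^{-c_fn}.$$

*Proof.* If $\gamma>2$ and $n$ is large, then $\gamma>\sec^n(\pi/n)$, and Lemma 1 applies to the constant rates $f'(0)$. We may therefore assume $\gamma\le2$.

The function $s(y)=f'(f^{-1}(y))$ is continuous and nonconstant. Finely subdividing an interval at whose ends $s$ differs, we find an interval $I$, with endpoints $y_+$ and $y_-$ in some order, such that

$$s(y_\pm)=v(1\pm2\delta),\qquad \Big|\frac v{s(y)}-1\Big|\le\frac1{20}\quad(y\in I), \tag{12}$$

for some $v>0$ and $0<\delta<1$. Let $y_0(t)=y_+$ if $vt\in[0,n/2)+n\mathbb Z$, and $y_0(t)=y_-$ otherwise.

Drive the type C cascade with $y_0$. The cube $f^{-1}(I)^n$ is invariant, so it contains a solution of period $n/v$. By stability of (1), the response from rest converges to this solution. Its rates $k_i=s(y_i)$ are therefore attainable.

The periodic solution satisfies $\dot y_i=k_i(y_{i-1}-y_i)$. Variation of constants gives $y_i(t)=\mathbb E\,y_{i-1}(t-S)$, where the random delay $S$ is defined by equating $\int_{t-S}^tk_i$ to a standard exponential variable. Iterating, and using (12),

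$$y_i(t)=\mathbb E\,y_0(t-S_i),\qquad |vS_i-G_i|\le G_i/20,$$

where $G_i$ is a sum of $i\le n$ independent standard exponential variables. By Chebyshev's inequality, $|G_i-i|\le n/20$ with probability at least $1-400/n$. On this event, $|vS_i-i|\le41n/400<n/8$. It follows that

$$|y_i(t)-y_\pm|\le\frac{400\,|y_+-y_-|}n\qquad\text{if } i-vt\in\mp\Big[\frac n8,\frac{3n}8\Big]+n\mathbb Z. \tag{13}$$

For large $n$, continuity of $s$ now gives

$$k_i(t)\ge v(1+\delta)\qquad\text{and}\qquad k_i(t)\le v(1-\delta) \tag{14}$$

on the two sets in (13), respectively. Since $(1+\delta)(1-e^{-\delta})\ge\delta\ge(1-\delta)(e^\delta-1)$, conditions (10) hold with $\theta=\varphi=\delta$ and $D=\delta n/4$. For large $n$, (11) holds throughout $1+e^{-\delta n/5}\le\gamma\le2$. Lemmas 3 and 1 give the result, with $c_f=\delta/5$. ∎

**Remark 2.** The leftmost real point of the closed SRG of this cascade is $-1/\gamma_n(f)$. Indeed, a closed loop gain bound $M$ implies $|1+\gamma z|\ge1/(1+\gamma M)$ on the SRG. Conversely, if the closed SRG of an operator with finite incremental gain misses $(-\infty,-1/\gamma]$, then the loop has finite incremental gain [19, Cor. 1]. Theorem 1 thus places this point to the left of $-1+e^{-c_fn}$. For large $n$, it lies outside the region of [1, Thm. 5], whose intercept for unit gains is $-\cos^n(\pi/n)$.

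### B. The worst-case exponent

For $v\in(1,\kappa)$, let $\theta(v)$ and $\varphi(v)$ be the unique positive solutions of

$$\frac{e^\theta-1}\theta=v=\kappa\,\frac{1-e^{-\varphi}}\varphi, \tag{15}$$

and define

$$c(\kappa)=\max_{1<v<\kappa}\Big(\frac1{\theta(v)}+\frac1{\varphi(v)}\Big)^{-1}. \tag{16}$$

The maximum exists because $\theta\to0$ as $v\to1$, and $\varphi\to0$ as $v\to\kappa$. The function $\theta$ increases, $\varphi$ decreases, and both equal $\log\kappa$ at $v=(\kappa-1)/\log\kappa$. Hence $\tfrac12\log\kappa\le c(\kappa)<\log\kappa$.

**Theorem 2.** For each $\kappa>1$ there is a constant $C$ such that, for all sufficiently large $n$,

$$C^{-1}n^{-1/2}e^{-c(\kappa)n}\le\Gamma_n(\kappa)-1\le C\,n^2(\log n)\,e^{-c(\kappa)n}.$$

*Proof.* Fix a maximizer $v$ in (16), with corresponding values $\theta$, $\varphi$ and $c=c(\kappa)$.

For the upper bound, put

$$a_1=-(n-2)c/\varphi,\quad a_2=0,\quad b_1=1,\quad b_2=1+(n-2)c/\theta,$$

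so that $b_2-a_1=n-1$. Let $P$ be the continuous $n$-periodic function which equals $\kappa$ on $[a_1,a_2]$, equals $1$ on $[b_1,b_2]$, and is affine on the two remaining unit intervals. By (15), the rates $k_i(t)=P(i-vt)$ satisfy (10), with $D=(n-2)c$. Choose $\gamma$ to give equality on the left of (11). For large $n$, Lemma 3 and parts 2 and 3 of Lemma 1 give a loop with infinite incremental gain.

For the lower bound, differentiating (15) gives

$$\theta'(v)=\frac{\theta}{e^\theta-v},\qquad \varphi'(v)=-\frac{\varphi}{v-\kappa e^{-\varphi}}.$$

Stationarity in (16) therefore means that

$$\theta(e^\theta-v)=\varphi(v-\kappa e^{-\varphi})=:H>0.$$

Take $\tau=cn/H$ and $b=\kappa\tau e^{-\varphi}$ in Lemma 2. Then

$$\tau e^\theta-b=\tau H(1/\theta+1/\varphi)=n,$$

so $b+n=\tau e^\theta$. Apply Stirling's formula to the first term of each Poisson tail. Using (15), we obtain a constant $C_1$, independent of $n$, such that

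$$\begin{aligned}C_1\sqrt n\,\mathbb P(N_\tau\ge\tau e^\theta)&\ge e^{-\tau(\theta e^\theta-e^\theta+1)}=e^{-\tau H},\\ C_1\sqrt n\,\mathbb P(N_{\kappa\tau}\le\kappa\tau e^{-\varphi})&\ge e^{-\kappa\tau(1-e^{-\varphi}-\varphi e^{-\varphi})}=e^{-\tau H}.\end{aligned}$$

Thus $\epsilon\ge C_1^{-1}n^{-1/2}e^{-cn}$. Since $n/\tau=H/c$ is constant, (9) and part 1 of Lemma 1 complete the proof. ∎

Together, the two theorems give a dichotomy for $f\in\mathcal F_\kappa$. As $n\to\infty$,

$$\gamma_n(f)-1\sim\frac{\pi^2}{2n}\quad\text{if } f\text{ is linear},\qquad\qquad \gamma_n(f)-1=e^{-\Theta(n)}\quad\text{otherwise}.$$

## VI. Example 1: an elliptic secant bound

The preceding results concern long loops. In this section, we show that the secant bound fails in the worst case at every length, however narrow the slope interval. We also give a reduced bound which remains valid.

Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi elliptic functions with parameter $m\in(0,1)$ and quarter period $K=K(m)$. The quotient $\operatorname{dc}=\operatorname{dn}/\operatorname{cn}$ tends to the secant as $m\to0$. Elliptic travelling waves have been used in related lattice models of traffic [20].

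**Theorem 3.** Let $n\ge3$ and $\kappa>1$. Define $\alpha\in(0,\pi/2)$ and $m\in(0,1)$ by

$$\sin\alpha=\frac{\kappa-1}{\kappa+1},\qquad 4K(m)\big(1-\sqrt{1-m}\big)=n\log\kappa.$$

Then

$$\Big(\frac{\cos\alpha}{\cos(\pi/n-\alpha)}\Big)^n\le\Gamma_n(\kappa)\le\operatorname{dc}^n\frac{2K}n<\sec^n\frac\pi n.$$

*Proof.* The expression defining $m$ increases from $0$ to $\infty$, so $m$ exists and is unique. Put $h=2K/n<K$ and $g=\operatorname{dc}h$. The addition formulas give

$$\operatorname{dn}h\,\operatorname{sn}(t+h)-\operatorname{cn}h\,\operatorname{sn}t=\operatorname{sn}h\,\operatorname{cn}t\,\operatorname{dn}(t+h).$$

Since $\operatorname{sn}'=\operatorname{cn}\operatorname{dn}$, the signals and rates

$$\delta y_i(t)=g^{-i}\operatorname{sn}(t-ih),\qquad k_i(t)=\frac{\operatorname{cn}h}{\operatorname{sn}h}\,\frac{\operatorname{dn}(t-ih)}{\operatorname{dn}(t-ih+h)}$$

satisfy the type R equations in (1). Moreover, $\delta y_0=-g^n\delta y_n$. Hence (2) has a nonzero periodic solution at $\gamma=g^n$.

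Write $k'=\sqrt{1-m}$. From $\operatorname{dn}^2=\operatorname{cn}^2+k'^2\operatorname{sn}^2$ and the Cauchy–Schwarz inequality, $\operatorname{dn}\ge(1+k')|\operatorname{sn}\operatorname{cn}|$. Therefore

$$|(\log\operatorname{dn})'|=\frac{m|\operatorname{sn}\operatorname{cn}|}{\operatorname{dn}}\le1-k'.$$

The ratio of the largest rate to the smallest is thus at most $e^{2h(1-k')}=\kappa$. After rescaling time, Lemma 1 gives $\Gamma_n(\kappa)\le g^n$.

The Jacobi amplitude $\operatorname{am}$ is strictly concave on $[0,K]$, and rises from $0$ to $\pi/2$. The final inequality follows from

$$1/g=\operatorname{sn}(K-h)=\sin\operatorname{am}(K-h)>\sin\Big(\frac\pi2-\frac\pi n\Big).$$

For the lower bound, Lemma 2 covers $\gamma\le1$. Now let $g=\gamma^{1/n}$ satisfy $1\le g<\cos\alpha/\cos(\pi/n-\alpha)$. In the coordinates $\zeta_i=g^iz_i$, system (2) reads

$$\dot\zeta=-B\operatorname{diag}(k)\zeta,\qquad B=I-gS,\qquad S\zeta=(-\zeta_n,\zeta_1,\dots,\zeta_{n-1}).$$

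The matrix $S$ is orthogonal, and its eigenvalues are the $n$-th roots of $-1$. Write $1-ge^{j\pi/n}=de^{-j\psi}$, with $d>0$ and $\psi\in(0,\pi)$. Then $r=|B^\top\zeta|/|\zeta|\ge d$, and $2\zeta^\top B\zeta=(r^2+1-g^2)|\zeta|^2$. Each rate differs from $\bar k=(1+\kappa)/2$ by at most $\bar k\sin\alpha$, so

$$\frac12\frac{d}{dt}|\zeta|^2\le-\bar k\,r\Big(\frac{r^2+1-g^2}{2r}-\sin\alpha\Big)|\zeta|^2.$$

The bracket increases with $r$, and equals $\cos\psi-\sin\alpha$ at $r=d$. This is positive, because $d\cos(\psi+\alpha)=\cos\alpha-g\cos(\pi/n-\alpha)>0$ forces $\psi+\alpha<\pi/2$. System (2) is uniformly exponentially stable, and Lemma 1 applies. ∎

For example, take $n=4$ and $m=3/4$. Then $\kappa=e^{K/2}<3$ and $\operatorname{dc}^4(K/2)=(1+k')^2=9/4$. Four lags with slopes in $[1,3]$ can therefore have infinite incremental gain at $\gamma=9/4$, whereas the secant bound is $4$.

## VII. Example 2: weak forcing of a pathway

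The type C loop with identical stages,

$$\dot x_1=u-\gamma f(x_n)-f(x_1),\qquad \dot x_i=f(x_{i-1})-f(x_i)\quad(2\le i\le n), \tag{17}$$

models an unbranched pathway with end product inhibition. The constant input $u_*=(1+\gamma)y_*$ gives the equilibrium $x_i=x_*$, where $f(x_*)=y_*$.

If $\gamma<\sec^n(\pi/n)$, every such equilibrium is globally asymptotically stable. Indeed, with $g=\gamma^{1/n}$, the Lyapunov function of Arcak and Sontag [5],

$$V=\sum_ig^{2i}\int_{x_*}^{x_i}(f(x)-y_*)\,dx,$$

satisfies $\dot V\le-(1-g\cos(\pi/n))\sum_ig^{2i}(y_i-y_*)^2$. Since $\sec^n(\pi/n)>1+\pi^2/(2n)$, this covers all $\gamma\le1+4/n$. The next result shows how small a departure from constant input can produce instability.

**Corollary 1.** Let $f\in\mathcal F_\kappa$ be $C^2$ near $x_*$, with $f''(x_*)\ne0$. There are $A$ and $n_0$ such that, for $n\ge n_0$ and $1+1/n\le\gamma\le2$, system (17) has an input and a solution with a common period at most $n$, satisfying

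$$|u(t)-u_*|\le\frac{A\log n}n,\qquad |x_i(t)-x_*|\le\frac{A\log n}n,$$

and this solution has a Floquet multiplier of modulus greater than $1$.

*Proof.* In the proof of Theorem 1, take $I=[y_*-\epsilon,y_*+\epsilon]$, with $\epsilon=A_0\log n/n$. The function $s$ is $C^1$ near $y_*$, and $s'(y_*)\ne0$. For large $n$, (12) therefore holds with $\delta\ge c_0\epsilon$, where $c_0>0$ depends only on $f$ and $x_*$. The error in (13) is at most $800\epsilon/n$ and $s$ is Lipschitz near $y_*$, so (14) also holds.

Choose $A_0=16/c_0$. Then $D\ge4\log n$, and (11) holds for large $n$. The periodic cascade trajectory solves (17) with $u=y_0+\gamma y_n$, and has period $n/v\le n$. It satisfies $|x_i-x_*|\le\epsilon$ and $|u-u_*|\le3\epsilon$. Lemma 3 gives the multiplier. ∎

The construction uses $f$ only near $x_*$. After a change of time unit, it applies to Michaelis–Menten kinetics at any positive operating point, with all signals positive.

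For $\gamma\le1+4/n$, the amplitude of the unstable solution is optimal up to the logarithm. If $|x_i-x_*|\le b/n$ for all $i$ and $t$, the rates lie in an interval for which $\alpha\le b'/n$, with $b'=O(b)$. At $\alpha=b'/n$, the lower bound of Theorem 3 is

$$1+\frac{\pi^2-2\pi b'}{2n}+O(n^{-2}).$$

This exceeds $1+4/n$ for small $b$ and large $n$, so the proof of that bound shows that the linearization is exponentially stable.

## VIII. Conclusions

For long loops of identical lags with a characteristic in $\mathcal F_\kappa$, the incremental secant margin of order $1/n$ holds only in the linear case. Any nonlinearity allows a periodic input to prevent the dispersion on which the margin relies. What remains is exponentially small, with worst-case exponent (16). For lags of type C, the full secant margin nevertheless holds about every equilibrium, so equilibrium-independent passivity cannot replace incremental passivity in [1, Cor. 3].

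Two questions remain. The first is to find the exponent for a given $f$, which Theorems 1 and 2 bound but do not identify. The second is to determine the polynomial factor in Theorem 2, and whether the logarithm in Corollary 1 can be removed.

## Appendix: Proof of Lemma 3

The proof has three parts. We bound the probability of leaving the trap, deduce a long period of growth, and show that no stable system of order $n$ can produce this growth.

Start at $X_0=0$ and put $\xi_t=X_t-vt$. This process decreases continuously and jumps upwards by one. Conditions (10) imply $v\ge1$ and $v\varphi\le\kappa$. Define

$$m=\Big\lceil\frac{\log(4n)}{\log\gamma}\Big\rceil\le\frac{2\log(4n)}{\log\gamma},\qquad R=\gamma^m\ge4n.$$

We consider times up to $nmT\le n^2m$.

The generator of the process maps $V(\xi)=e^{\theta(\xi-b_1)}$ to $(k(e^\theta-1)-v\theta)V$, where $k$ is the current rate. This is nonpositive on $[b_1,b_2]$, and at most $\kappa e^\theta$ for $\xi\le b_1$. Stop the process when it first exceeds $b_2$, at which time $V\ge e^D$. By Dynkin's formula, from any time and any state $\xi\le b_1$, the probability of exceeding $b_2$ within a further time $n^2m$ is at most

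$$p:=(1+\kappa e^\theta n^2m)e^{-D}\le1/18,$$

where the last inequality is from (11).

Likewise, the generator applied to $e^{-\varphi(\xi-a_2)}$ is nonpositive on $[a_1,a_2]$, and at most $v\varphi\le\kappa$ for $\xi\ge a_2$. From $\xi\ge a_2$, the probability of reaching $a_1$ within that time is also at most $p$. Both estimates hold after translation by any multiple of $n$.

Let $J(\xi)=\lfloor(\xi-a_1)/n\rfloor$, and let $r\ge1$ be an integer. To reach $J\ge r$, the process must successively exceed $b_2,b_2+n,\dots,b_2+(r-1)n$. On first exceeding $b_2$, it satisfies $\xi\le b_2+1\le b_1+n$, so the next translated estimate applies. To reach $J\le-r$, it must successively hit $a_1,a_1-n,\dots,a_1-(r-1)n$. Here $a_1\ge a_2-n$, so again the next estimate applies. By the strong Markov property,

$$\mathbb P(|J(\xi_t)|\ge r)\le2p^r\qquad(t\le nmT).$$

Since $1<\gamma\le2$, it follows that

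$$\big|\mathbb E(-\gamma)^{J(\xi_t)}-1\big|\le\sum_{r\ge1}2p^r(2^r+1)\le4\sum_{r\ge1}9^{-r}=\frac12. \tag{18}$$

Put $F(i)=(-\gamma)^{J(i)}$ and $\sigma_l=\mathbb EF(X_{lmT})$. Since $X_{lmT}=\xi_{lmT}+lmn$, estimate (18) gives

$$\tfrac12R^l\le|\sigma_l|\le\tfrac32R^l\qquad(0\le l\le n). \tag{19}$$

Let $M$ be the monodromy matrix of (2). We have $F(i+n)=-\gamma F(i)$, and the process started at $0$ is a translate of the process started at $n$. Hence (6) gives

$$\sigma_l=-\gamma^{-1}\sum_{i=1}^nF(i)\,(M^{ml})_{i,n}.$$

We finish with the Cayley–Hamilton theorem, as in the spectral radius estimates of [18]. Suppose all eigenvalues of $M$ lie in the closed unit disc. The coefficient of degree $l$ in the characteristic polynomial of $M^m$ then has modulus at most $\binom nl$. By (19) and $R\ge4n$,

$$\frac{R^n}2\le|\sigma_n|\le\sum_{l<n}\binom nl|\sigma_l|\le\frac32\big((R+1)^n-R^n\big)\le\frac32(e^{1/4}-1)R^n<\frac{R^n}2.$$

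This contradiction proves the lemma. ∎
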